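# Functional linear regression when part of the domain is never observed: minimax rates for cosine expansions with independent scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for functional linear regression with incomplete predictors usually need each point of the domain to be seen in some of the curves. We let all curves be seen on the same window and estimate the slope on the whole domain. The eigenfunctions are known cosines, the scores are independent with variances $j^{-a}$ and a common standardized law, and the slope coefficients are $O(j^{-b})$. Without measurement error, and for a known score law with finite variance, there is a dichotomy. Gaussian scores permit no consistent estimator, while every other law permits the complete-data rate on any window. With $N$ noisy measurements per curve at uniform times in $[0,\ell]$, Gaussian errors, and non-Gaussian scores with sub-Gaussian tails, the minimax rate is
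$$n^{-\frac{2b-1}{a+2b}}+(nN^k)^{-\frac{2b-1}{(k+1)a+2b}},$$
where $k$ is the least integer above $1/\ell$ such that the score cumulant of order $k+1$ is nonzero. Here $N>k$ and $1/\ell$ is not an integer. The bounds match up to constants if $2b\ge(k-2)a$, and up to $(\log n)^{3/2}$ otherwise.

**Keywords:** Functional linear model; Partially observed functional data; Minimax lower bound; Measurement error; Non-Gaussian scores.

## 1 Introduction

The functional linear model relates a scalar response to a random curve through a slope function. Suppose that the eigenvalues of the curve decay like $j^{-a}$ and the coefficients of the slope like $j^{-b}$. With $n$ complete curves, the minimax integrated squared error is then of order $n^{-(2b-1)/(a+2b)}$ ([10]). The case of $N$ noisy measurements per curve, spread over the whole domain, was settled recently by Yan and Yao ([19], [20]), who found a second term depending on $nN$. Related work of Cai and Li with trigonometric eigenfunctions is described in [20].

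For partially observed curves, [14] and [13] predict the missing scores and segments linearly, and [4] uses such reconstructions in regression. Conditions under which short fragments determine the covariance are given in [7] and [5]. Wang, Lai, Jiang, Kong and Zhang [18] regress the response on linearly predicted scores, without and with measurement error. They require every point to be observed with positive probability. Their two upper bounds contain the prediction variance of the scores, which additional curves do not reduce, and they give no lower bound.

The scores in the second method of [18] are derived for Gaussian curves, but the method is tested on a cosine expansion with independent *uniform* scores. In this paper we show that, in the infinite version of that design, this difference decides what can be estimated. We take the eigenfunctions as known, and in return we need no coverage of the domain at all.

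The use of non-Gaussianity has a long history. Geary [8] estimated errors-in-variables models by cumulants, and Reiersøl [15] showed that normality is the obstacle to identifying them. Independent component analysis uses tensor powers and derivatives of the log characteristic function to separate more sources than there are sensors ([9]). It can also link variables that are never seen together ([16]). That higher cumulants enlarge an aperture to a sum of copies of itself is known in array processing ([3]) and microscopy ([6]). Our estimators rest on these ideas. To our knowledge, minimax rates for a slope on an unobserved region have not been obtained before.

We make three contributions.

* First, without measurement error, every known non-Gaussian score law with finite variance gives the complete-data rate from a single window of any length.
* Second, with measurement error, we construct an estimator that needs neither the eigenvalues nor the score laws, only moment bounds and a nonvanishing cumulant of suitable order.
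* Third, and mainly, we prove a lower bound for each sub-Gaussian score law, under Gaussian errors, that holds for any placement of the measurements in the window. Under the conditions of Corollary 3.4 it matches the upper bound, in some cases up to a logarithm. The exponent is then a step function of the window length, and sampling over the whole domain is its first step.

Section 2 describes the model. Sections 3.1 and 3.2 treat curves without and with measurement error. Section 4 applies the results to the design of [18], and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Functional Linear Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=\int_0^1\gamma(t)X(t)\,dt+\epsilon,\qquad X=\sum_{j\ge1}U_j\phi_j. \tag{1}$$
The error is independent of $X$, with mean zero and variance $\sigma^2$. The scores $U_j$ are independent and centered. As in Section 4 of [18], $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos(j\pi t)$ for $j\ge2$. We fix $a>1$, $b>1/2$ and $B>0$, and put
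$$\mathcal G=\Big\{\sum_j\gamma_j\phi_j:\ |\gamma_j|\le Bj^{-b}\Big\},\qquad \mathcal R=\inf_{\hat\gamma}\sup_{\gamma\in\mathcal G}\mathrm E\|\hat\gamma-\gamma\|^2 .$$
The norm is that of $L^2[0,1]$. Positive constants $c,C$ may change from line to line and never depend on $n$, $N$ or $\gamma$.

The curves are observed only on a window $J\subseteq[0,1]$, a finite union of closed intervals of positive length. If $J\ne[0,1]$, some knowledge of the eigenfunctions is indispensable: applying one unitary map to the parts of $X$ and $\gamma$ outside $J$ leaves the data unchanged.

Knowing the whole covariance is still not enough for linear methods. Suppose $\mathrm{var}(U_j)=j^{-a}$. Take a smooth $f\neq0$ with compact support in $(0,1)\setminus J$ and orthogonal to $\cos\pi t$. Its cosine coefficients decay faster than any power. So, for small $c>0$,
$$\gamma^\circ=c\sum_j j^{a}\langle f,\phi_j\rangle\phi_j\in\mathcal G,\qquad \mathrm{cov}\big(\langle\gamma^\circ,X\rangle,X(t)\big)=cf(t)=0\quad(t\in J). \tag{2}$$
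Under $\gamma^\circ$ the response is uncorrelated with every linearly predicted score. This includes both kinds of scores in [18], computed from the true covariance.

The geometry of the window will enter through the circle $\mathbb T=\mathbb R/2\mathbb Z$. Let $K=J\cup(-J)\subseteq\mathbb T$, and let $\Omega$ be the interior of $K$. For $S\subseteq\mathbb T$, write $rS$ for the set of sums of $r$ elements of $S$, with $0S=\{0\}$. If $J=[0,\ell]$ and $\ell<1$, then $r\Omega=\mathbb T$ exactly when $r\ell>1$.

## 3 Estimation Methods

A *taper* is a smooth, real, even function $u$ on $\mathbb T$ that vanishes outside $K$. The tapered scores
$$V_j^u=\int_0^1u\phi_jX=\sum_lG^u_{jl}U_l,\qquad G^u_{jl}=\int_0^1u\phi_j\phi_l, \tag{3}$$
depend only on the observed part of $X$. With $\hat u(h)=\int_0^1u(t)\cos(h\pi t)\,dt$, we have $G^u_{jl}=\hat u(j-l)+\hat u(j+l)$ for $j,l\ge2$.

Call a matrix *localized* if $|A_{jl}|\le C_p(1+|j-l|)^{-p}$ for every $p$. Integration by parts shows that $G^u$ is localized, with $C_p$ a multiple of $\|u\|_{C^p}$. Since $j/l\le1+|j-l|$, the matrix with entries $(j/l)^{a/2}G^u_{jl}$ is localized too.

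Both methods below turn nonlinear moments of (3) into an invertible linear system for the slope. Neither predicts a missing score.

### 3.1 Partially Observed Functional Data without Measurement Error

Here the data are $Y_i$ and the restriction of $X_i$ to $J$. We use two conditions.

(C1) $U_j=j^{-a/2}W_j$, where the $W_j$ are independent copies of a variable $W$ with mean zero, variance one and known law.

(C2) $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$.

Let $\chi(v)=\log\mathrm Ee^{\mathrm ivW}$ and $\eta=\chi'$. Choose $v_0>0$ so that $\chi$ is defined and $|\eta'|\le2$ on $[-v_0,v_0]$. There $|\eta(v)|\le2|v|$ and $|\chi(v)|\le v^2$.

Let $\mathcal D$ be the space of smooth real functions with compact support in the interior of $J\cap(0,1)$, extended evenly. Fix an integer $p_0\ge a/2$. Let $\mathcal U$ be an open $C^{p_0}$ ball about zero in $\mathcal D$, so small that all the numbers $\sqrt2|\hat u(h)|$ and $(j/l)^{a/2}|G^u_{jl}|$ are below $v_0$. For $u\in\mathcal U$, define
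$$A^u_{jl}=\eta\big((j/l)^{a/2}G^u_{jl}\big).$$
The estimator has four steps.

Step 1: Choose a finite set $\mathcal U_0\subset\mathcal U$, not depending on $n$, such that $\Gamma=\sum_{u\in\mathcal U_0}(A^u)^*A^u$ has a localized inverse.

Step 2: For $u\in\mathcal U_0$ and $j\ge1$, compute
$$\hat y^u_j=\frac{\mathrm i\,n^{-1}\sum_{i=1}^nY_i\exp(\mathrm ij^{a/2}V^u_{ij})}{\mathrm E\exp(\mathrm ij^{a/2}V^u_j)}.$$

Step 3: Set $\hat\theta=\mathrm{Re}\,\big[\Gamma^{-1}\sum_{u\in\mathcal U_0}(A^u)^*\hat y^u\big]$.

Step 4: Set $\hat\gamma^{\rm CF}=\sum_{j\le m}j^{a/2}\hat\theta_j\phi_j$, with $m=\lceil n^{1/(a+2b)}\rceil$.

**Theorem 3.1.** *Assume (C1), (C2) and $J\ne[0,1]$.*

*(a) If $W$ is not Gaussian, then Step 1 is possible, $\mathcal R\asymp n^{-(2b-1)/(a+2b)}$, and $\hat\gamma^{\rm CF}$ attains this rate. The upper bound does not use (C2).*

*(b) If $W$ is Gaussian, then $\mathcal R\ge c$ for all $n$.*

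In case (a), never observing the rest of the domain costs only a constant factor. No moment of $W$ beyond the second is needed, and the rate has no term for reconstruction error.

### 3.2 Partially Observed Functional Data with Measurement Error

Now we observe $Y_i$ and
$$Z_{il}=X_i(t_{il})+\varepsilon_{il},\qquad t_{il}\in J,\quad l=1,\dots,N. \tag{4}$$
The $\varepsilon_{il}$ are i.i.d. with mean zero and variance $\sigma_X^2$. The times, the curves and the two kinds of error are mutually independent. For an integer $k\ge1$, put
$$R_k(n,N)=n^{-\frac{2b-1}{a+2b}}+(nN^k)^{-\frac{2b-1}{(k+1)a+2b}},\qquad m=\Big\lceil\min\Big\{n^{\frac1{a+2b}},(nN^k)^{\frac1{(k+1)a+2b}}\Big\}\Big\rceil. \tag{5}$$
Thus $R_k(n,N)\asymp m^{1-2b}$.

Fix a taper $u\ge0$ that is positive exactly on $\Omega$, and drop it from the notation. Let $G^{\circ r}$ have entries $(G_{jl})^r$, and let $\nu_j$ be the cumulant of $U_j$ of order $k+1$. By independence, the following joint cumulants of order $k+1$ satisfy
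$$p_j=\mathrm{cum}(Y,V_j,\dots,V_j)=\sum_l(G_{jl})^k\nu_l\gamma_l,\qquad q_j=\mathrm{cum}(V_j,\dots,V_j)=\sum_l(G_{jl})^{k+1}\nu_l. \tag{6}$$
This suggests the following procedure.

Step 1: With $\zeta_{ijl}=|J|u(t_{il})\phi_j(t_{il})Z_{il}$, put $V_{ij}^{[0]}=1$ and
$$V_{ij}^{[r]}=\binom Nr^{-1}\sum_{l_1<\dots<l_r}\zeta_{ijl_1}\cdots\zeta_{ijl_r},\qquad 1\le r\le k+1.$$

Step 2: Form $k+1$ disjoint groups of $\lfloor n/(k+1)\rfloor$ subjects. Write $p_j$ and $q_j$ as polynomials in the moments $\mathrm EV_j^r$ and $\mathrm EYV_j^r$. Replace each moment by a group average of $V_{ij}^{[r]}$ or $Y_iV_{ij}^{[r]}$, using different groups for the factors of a product. Call the results $\hat p_j$ and $\hat q_j$.

Step 3: Set $\hat d=(G^{\circ k})^{-1}\hat p$ and $\hat\nu=(G^{\circ(k+1)})^{-1}\hat q$.

Step 4: Let $\hat\gamma_j$ be the point of $[-B,B]$ nearest to $\hat d_j/\hat\nu_j$, or zero if $\hat\nu_j=0$. Set $\hat\gamma^{\rm CUM}=\sum_{j\le m}\hat\gamma_j\phi_j$.

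The upper bound uses the following conditions.

(D1) For a constant $D$ and all $j$, $(\mathrm E|U_j|^{2k+2})^{1/(2k+2)}\le Dj^{-a/2}$ and $|\nu_j|\ge D^{-1}j^{-a(k+1)/2}$.

(D2) The $t_{il}$ are independent and uniform on $J$, and $n,N\ge k+1$.

**Theorem 3.2.** *Assume (D1), (D2) and $k\Omega=\mathbb T$. Then the inverses in Step 3 exist, and*
$$\sup_{\gamma\in\mathcal G}\mathrm E\|\hat\gamma^{\rm CUM}-\gamma\|^2\le CR_k(n,N).$$

The eigenvalues and score laws are unknown here, and the laws may vary with $j$. In the lower bound, everything except $\gamma$ is known.

(D3) Conditions (C1) and (C2) hold, $\varepsilon_{il}\sim N(0,\sigma_X^2)$ with $\sigma_X>0$, and $W$ is sub-Gaussian: $(\mathrm E|W|^r)^{1/r}\le D_0\sqrt r$ for all $r\ge1$.

Let $\kappa_r$ be the $r$th cumulant of $W$, and define the closed set
$$\Sigma_k=\bigcup\{rK:\ 1\le r<k,\ \kappa_{r+1}\ne0\}.$$

**Theorem 3.3.** *Assume (D3) and $\Sigma_k\ne\mathbb T$. For all large $n$, uniformly in $N\ge1$ and in the fixed or random times $t_{il}\in J$:*

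*(a) if $2b\ge(k-2)a$, then $\mathcal R\ge cR_k(n,N)$;*

*(b) if $J=[0,\ell]$, then $\mathcal R\ge c(\log n)^{-3/2}R_k(n,N)$, whatever the value of $b>1/2$.*

**Corollary 3.4.** *Assume (D3), with $W$ not Gaussian. Then*
$$k=\min\{r\ge1:\ \kappa_{r+1}\ne0,\ r\Omega=\mathbb T\}$$
*is finite. Assume also (D2), that $W$ is symmetric or $J=[0,\ell]$, and that $rK\ne\mathbb T$ for each $r<k$ with $\kappa_{r+1}\ne0$. If $2b\ge(k-2)a$, then*
$$\mathcal R\asymp R_k(n,N).$$
*For $J=[0,\ell]$ this holds for all $b>1/2$, up to a factor $(\log n)^{3/2}$.*

The condition on $rK$ excludes only boundary cases, and for $J=[0,\ell]$ it holds whenever $1/\ell$ is not an integer. For $J=[0,1]$ we have $k=1$, and the rate depends on $nN$ as in [19], [20].

The two terms of $R_k$ balance at $N\asymp n^{a/(a+2b)}$ for every $k$. So the window does not change the order of the number of measurements needed for the complete-data rate. It determines how fast the risk deteriorates below that number.

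## 4 Examples

The second simulation in [18] has $a=1.1$, $b=2$ and uniform $W$. We keep all terms of its expansion, where [18] keeps fifty. The nonzero cumulants of $W$ are those of even order, so $k$ is the least odd integer with $k\Omega=\mathbb T$. Under the sampling regime $N\asymp n^r$ of [18], the minimax rate is $n^{-e}$ with
$$e=\min\Big\{\frac3{5.1},\ \frac{3(1+kr)}{5.1+1.1k}\Big\}.$$

**Table 1.** The exponent $e$ for $J=[0,\ell]$, from Corollary 3.4. The last row is up to a logarithmic factor.

| window | $k$ | fixed $N>k$ | $r=0.1$ | $r\ge11/51$ |
|---|---|---|---|---|
| $\ell=1$ | 1 | 0.484 | 0.532 | 0.588 |
| $1/3<\ell<1$ | 3 | 0.357 | 0.464 | 0.588 |
| $1/5<\ell<1/3$ | 5 | 0.283 | 0.425 | 0.588 |
| $1/7<\ell<1/5$ | 7 | 0.234 | 0.398 | 0.588 |

Losing the last one percent of the domain has the same effect on the exponent as losing the last sixty percent. With Gaussian scores and the same covariance, (2) rules out consistency in every row but the first.

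The position of the window matters too. The window $[0,0.18]$ has $k=7$. The window $[0.16,0.34]$ has the same length but $k=3$, because $3\Omega$ consists of arcs of length $0.54$ centered at $\pm1/4$ and $\pm3/4$.

Finally, let the windows be i.i.d. random intervals $O_i$ of positive length, independent of the curves and errors, with times uniform on $O_i$. Some interval $J$ with rational endpoints lies in $O_i$ with positive probability. Keep only those subjects, and replace $|J|$ by $|O_i|$ in $\zeta_{ijl}$. Conditionally on the windows, the proofs of both upper bounds are unchanged. Their rates therefore hold in probability with no coverage condition.

## 5 Discussion

In model (1), neither incomplete coverage nor the linear prediction error of the scores prevents optimal estimation of the slope. The limits are set by the score law and by the number of copies of $J\cup(-J)$ that must be added to cover the circle.

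These conclusions use known cosine eigenfunctions and independent scores, so they do not replace methods that estimate the eigenfunctions. Our constants depend on the window and the score law, and may be large for short windows or nearly Gaussian scores. We have not determined the rate in the boundary cases, such as $\ell=1/3$ in Table 1, or for $N\le k$. We also do not know whether a logarithmic factor is really present when $2b<(k-2)a$.

## Appendix

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use two classical results.

*Marcinkiewicz's theorem* ([12]). If the characteristic function of a nondegenerate law is the exponential of a polynomial near zero, the law is Gaussian.

*Assouad's lemma* ([17], Theorem 2.12, applied to the vertex nearest to the estimator). Let $\gamma^x\in\mathcal G$, $x\in\{-1,1\}^Q$, satisfy $\|\gamma^x-\gamma^{x'}\|^2\ge d_0\,\#\{q:x_q\ne x'_q\}$. Suppose that the laws of the data satisfy $d_H\le1/2$ whenever $x$ and $x'$ differ in one coordinate. Then $\mathcal R\ge Qd_0/16$.

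Say that a localized matrix $A$ has *symbol* $S(x)=\sum_{h\in\mathbb Z}s_he^{\mathrm i\pi hx}$ if $A_{j+h,j}\to s_h$ as $j\to\infty$ for every $h$. The first lemma is standard; the localization of inverses is due to Jaffard [11].

**Lemma 1.** *Localized matrices are bounded on $\ell^2$ and $\ell^\infty$. They are closed under products and adjoints, under which symbols multiply and conjugate. If $A$ is localized with a strictly positive symbol, its kernel in $\ell^2$ has finite dimension. If that kernel is zero, $A$ has a localized inverse.*

*Proof.* The first assertions follow from the Schur test, the inequality $1+|j-l|\le(1+|j-i|)(1+|i-l|)$ and dominated convergence.

The Toeplitz matrix $T=(s_{j-l})$ is bounded below by $\min S>0$. The difference $A-T$ is the norm-convergent sum of its diagonals. Each diagonal tends to zero, so $A-T$ is compact, and the Fredholm alternative applies.

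If $A$ is invertible, then $A(x)=(e^{\mathrm ix(j-l)}A_{jl})$ is unitarily equivalent to $A$ and is smooth in $x$ in operator norm. Hence $A(x)^{-1}$ is smooth. Its $p$th derivative at zero is a bounded operator with entries $\mathrm i^p(j-l)^p(A^{-1})_{jl}$. ∎

**Lemma 2.** *Let $S\subseteq\mathbb T$ be open with $rS=\mathbb T$, and let $(z_h)_{h\ge0}$ be bounded. If the distribution $\sum_hz_h\prod_{i=1}^r\cos(h\pi t_i)$ vanishes on $S^r$, then $z=0$.*

*Proof.* Consider the operator $\sum_I\partial_1^{2r-|I|}\prod_{i\in I}\partial_i$, where $I$ runs over the subsets of $\{1,\dots,r\}$ of even size. It maps $\prod_i\cos(h\pi t_i)$ to
$$(-1)^r(h\pi)^{2r}\sum_I(-1)^{|I|/2}\prod_{i\in I}\sin(h\pi t_i)\prod_{i\notin I}\cos(h\pi t_i)=(-1)^r(h\pi)^{2r}\cos\Big(h\pi\sum_it_i\Big).$$
Take $x=\sum_it_i$ as a coordinate in place of $t_1$. The distribution $\sum_hz_hh^{2r}\cos(h\pi x)$ then vanishes near every point of $rS=\mathbb T$. Thus $z_h=0$ for $h\ge1$, and then $z_0=0$. ∎

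The next lemma is a functional equation of the kind studied in [12], with infinitely many terms.

**Lemma 3.** *Let $W$ in (C1) be non-Gaussian. Let $(x_h)_{h\ge0}$ be bounded complex numbers, not all zero, and let $0<w_h\le\sqrt2$. Then $\Phi(u)=\sum_hx_h\eta(w_h\hat u(h))$ is nonzero for some $u\in\mathcal U$.*

*Proof.* Suppose $\Phi=0$ on $\mathcal U$. Fix $h_0$ with $x_{h_0}\ne0$, and $u$ with $4u\in\mathcal U$ and $\hat u(h_0)\ne0$. Put $g_h=w_h\hat u(h)$. For $|y|$ below some $y_0>0$, the function $u_y=\{u(\cdot+y)+u(\cdot-y)\}/2$ lies in $\mathcal D$, and $\hat u_y(h)=\hat u(h)\cos(h\pi y)$. Fix an integer $r>1/y_0$.

For a smooth probability density $\rho$ supported in $(1/2,2)$, let $\eta_\rho(v)=\int\eta(sv)\rho(s)\,ds$. We have
$$\eta_\rho(vz)=\int\eta(sv)\rho(s/z)z^{-1}\,ds.$$
So $\eta_\rho$ is smooth away from zero, and each $z$-derivative of $\eta_\rho(vz)$ is $O(|v|)$, uniformly for $z\in[1/2,3/2]$.

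If $\sum_{i\le r}|z_i|<1/2$ and $|y_i|<y_0$, then $s(u+\sum_iz_iu_{y_i})\in\mathcal U$ for $s\in(1/2,2)$. Therefore
$$\sum_hx_h\,\eta_\rho\Big(g_h\Big\{1+\sum_{i=1}^rz_i\cos(h\pi y_i)\Big\}\Big)=0.$$
Since $\sum|g_h|<\infty$, we may differentiate termwise, once in each $z_i$, at zero. This gives
$$\sum_{h:\,g_h\ne0}x_hg_h^r\,\eta_\rho^{(r)}(g_h)\prod_{i=1}^r\cos(h\pi y_i)=0.$$
Lemma 2 with $S=(-y_0,y_0)$ yields $\eta_\rho^{(r)}(g_{h_0})=0$.

The same argument applies to $tu$ for $0<|t|\le1$. So $\eta_\rho$ is a polynomial of degree less than $r$ on each of $(-|g_{h_0}|,0)$ and $(0,|g_{h_0}|)$. Letting $\rho$ concentrate at one shows the same for $\eta$. As $\eta(0)=0$, near zero we have
$$\eta(v)=\sum_{d=1}^{r-1}(\alpha_d+\beta_d\,\mathrm{sgn}\,v)v^d.$$

It remains to remove the $\beta_d$. For real $z$, the function $u''+zu$ has cosine coefficients $(z-\pi^2h^2)\hat u(h)$. Apply $\Phi$ to its small positive multiples and separate the powers. For each $d$,
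$$\sum_hx_h\big[\alpha_d+\beta_d\,\mathrm{sgn}\{(z-\pi^2h^2)g_h\}\big](z-\pi^2h^2)^dg_h^d=0.$$
On $|z-\pi^2h_0^2|<1$, the terms with $h\ne h_0$ add up to a polynomial in $z$. The remaining term must then be a polynomial, which forces $\beta_d=0$. Hence $\chi$ is a polynomial near zero, contradicting Marcinkiewicz's theorem. ∎

The last lemma adapts the moment comparison of [2] and [1]. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

**Lemma 4.** *Let $W$ be as in (D3), and let $v_j,v_j'$ be finitely many vectors in a Euclidean space. Put $S=\sum W_jv_j$ and $S'=\sum W_jv_j'$, and let $\xi$ be an independent standard Gaussian vector. Define*
$$\varrho=\max\Big\{\sum|v_j|,\sum|v_j'|\Big\},\qquad\Delta=\sum|v_j-v_j'|,\qquad T_r=\sum\big(v_j^{\otimes r}-v_j'^{\otimes r}\big).$$
*For each integer $R\ge2$ there are $\varrho_0,C$, depending only on $R$ and $D_0$, such that $\varrho\le\varrho_0$ implies*
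$$d_H(S+\xi,S'+\xi)\le C\Big(\sum_{r=2}^R|\kappa_r||T_r|+\varrho^R\Delta\Big).$$

*Proof.* Take $\varrho_0\le1$. Let $f,f',\varphi$ be the densities of $S+\xi$, $S'+\xi$ and $\xi$. Jensen's inequality and $\mathrm ES=0$ give $f\ge\varphi\,e^{-\mathrm E|S|^2/2}\ge\varphi/2$.

Let $M_r=\mathrm ES^{\otimes r}$ and $M_r'=\mathrm ES'^{\otimes r}$. With $\tilde S'$ an independent copy of $S'$,
$$\int ff'/\varphi=\mathrm Ee^{\langle S,\tilde S'\rangle}=\sum_r\langle M_r,M_r'\rangle/r!.$$
The expansion is valid for small $\varrho$, because $\mathrm E|S|^r$ and $\mathrm E|S'|^r$ are at most $(D_0\varrho\sqrt r)^r$. Using it for all three pairs of densities, we get
$$d_H^2\le\int\frac{(f-f')^2}f\le2\sum_{r\ge2}\frac{|M_r-M_r'|^2}{r!}.$$

Telescoping and Hölder's inequality give $|M_r-M_r'|\le r(D_0\sqrt r)^r\varrho^{r-1}\Delta$. Since $r^r/r!\le e^r$, the terms with $r>R$ sum to at most $C\varrho^{2R}\Delta^2$.

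For $r\le R$, the tensor $M_r$ is a sum, over set partitions, of tensor products of the cumulants $\kappa_s\sum_jv_j^{\otimes s}$ with $s\le r$. These have bounded norms. Telescoping again gives $|M_r-M_r'|\le C\sum_{s=2}^r|\kappa_s||T_s|$. ∎

**Proof of Theorem 3.1.** Let $W$ be non-Gaussian. Since $|\eta(v)|\le2|v|$, each $A^u$ is localized. Its symbol is
$$S_u(x)=\eta(\hat u(0))+2\sum_{h\ge1}\eta(\hat u(h))\cos(h\pi x).$$
By Lemma 3, for every $x$ some $S_u(x)$ is nonzero. By compactness, there is a finite $\mathcal U_0$ with $\sum_{u\in\mathcal U_0}|S_u|^2>0$ on $\mathbb T$. Lemma 1 shows that $\ker\Gamma=\bigcap_{u\in\mathcal U_0}\ker A^u$ has finite dimension.

If $z\ne0$ lies in this kernel, Lemma 3 gives $u\in\mathcal U$ with
$$(A^uz)_1=z_1\eta(\hat u(0))+\sum_{l\ge2}z_l\,\eta\big(\sqrt2\,l^{-a/2}\hat u(l)\big)\ne0.$$
Adding $u$ to $\mathcal U_0$ lowers the dimension of the kernel and keeps the symbol positive. After finitely many additions, $\Gamma$ has a localized inverse.

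Put $\theta_l=l^{-a/2}\gamma_l$, so that $Y=\sum_l\theta_lW_l+\epsilon$. Fix $j$ and $u$, and write $V=j^{a/2}V_j^u=\sum_lv_lW_l$ with $v_l=(j/l)^{a/2}G^u_{jl}$. Independence gives
$$\mathrm E[W_le^{\mathrm iV}]=-\mathrm i\,\eta(v_l)\,\mathrm Ee^{\mathrm iV},\qquad|\mathrm Ee^{\mathrm iV}|\ge\exp\Big(-\sum_lv_l^2\Big)\ge c.$$
So $\hat y^u$ is a bounded sequence, $\mathrm E\hat y^u_j=(A^u\theta)_j$, and the variance of $\hat y_j^u$ is at most $C\,\mathrm EY^2/n\le C/n$.

The matrices $\Gamma^{-1}(A^u)^*$ have bounded absolute row sums. Minkowski's inequality therefore gives $\mathrm E(\hat\theta_j-\theta_j)^2\le C/n$, and
$$\mathrm E\|\hat\gamma^{\rm CF}-\gamma\|^2\le C(m^{a+1}/n+m^{1-2b})\le Cn^{-(2b-1)/(a+2b)}.$$

For the lower bound, we recall the usual argument. Even with complete curves, (C1) and (C2) imply, for any integer $m\ge1$ and fixed $C_0$,
$$\mathcal R\ge cm^{1-2b}\quad\text{whenever }n\le C_0m^{a+2b}. \tag{7}$$
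Indeed, take $\gamma^x=c_0m^{-b}\sum_{m<j\le2m}x_j\phi_j$. The Kullback–Leibler divergence between neighbors, which bounds $d_H^2$, is at most $2nc_0^2m^{-a-2b}/\sigma^2$. For small $c_0$, Assouad's lemma gives (7). This proves (a).

If $W$ is Gaussian, (2) shows that $\langle\gamma^\circ,X\rangle$ is a symmetric variable independent of the observed curve. The slopes $\pm\gamma^\circ$ then give the same law of the data, so $\mathcal R\ge\|\gamma^\circ\|^2$. ∎

**Proof of Theorem 3.2.** Let $r\in\{k,k+1\}$, so that $r\Omega=\mathbb T$. The localized matrix $G^{\circ r}$ has symbol $\sum_h\hat u(h)^re^{\mathrm i\pi hx}$. This is the $r$-fold convolution of $u$ for the normalized measure on $\mathbb T$, and it is positive on $r\Omega=\mathbb T$. For $z\in\ell^2$,
$$z^*G^{\circ r}z=\int_{[0,1]^r}\Big|\sum_jz_j\prod_{i=1}^r\phi_j(t_i)\Big|^2\prod_{i=1}^ru(t_i)\,dt.$$
If this is zero, the series vanishes almost everywhere on $\Omega^r$ by evenness, and Lemma 2 gives $z=0$. By Lemma 1, $G^{\circ r}$ has a localized inverse.

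Put $s_j^2=j^{-a}+N^{-1}$, and consider one subject. Given $(X,Y)$, the $\zeta_{jl}$ are i.i.d. with mean $V_j$ and second moment $Q_j\le C(\|X\|^2+\sigma_X^2)$. So $V_j^{[r]}$ has conditional mean $V_j^r$ for $r\le k+1$.

Two independent uniform $r$-subsets of $\{1,\dots,N\}$ share exactly $s$ elements with probability at most $\binom rs(r/N)^s$. Hence
$$\mathrm E\big[(V_j^{[r]})^2\mid X,Y\big]\le\sum_{s=0}^r\binom rs\Big(\frac{rQ_j}N\Big)^sV_j^{2(r-s)}=\Big(V_j^2+\frac{rQ_j}N\Big)^r.$$
By (3), (D1) and Minkowski's inequality, $V_j$ has $L^{2k+2}$ norm at most $Cj^{-a/2}$, and $\|X\|^2$ has bounded $L^{k+1}$ norm. Also $\mathrm E[Y^2\mid X]\le C\|X\|^2+\sigma^2$. Hölder's inequality now gives
$$\mathrm E(V_j^{[r]})^2\le Cs_j^{2r}\quad(r\le k+1),\qquad\mathrm E(YV_j^{[r]})^2\le Cs_j^{2r}\quad(r\le k).$$

Each group average of degree $r$ in Step 2 thus has mean $O(s_j^r)$ and variance $O(s_j^{2r}/n)$. The factors of a product are independent, and their degrees add up to $k$ in $\hat p_j$ and to $k+1$ in $\hat q_j$. As $s_j^2\le2$, both estimators are unbiased with variance at most $Cs_j^{2k}/n$.

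The sequences $\hat p,\hat q$ are bounded, so Step 3 is well defined. We have $s_l\le s_j(1+|j-l|)^{a/2}$. Hence (6), localization and Minkowski's inequality yield
$$\mathrm Ee_j^2\le Cs_j^{2k}/n,\qquad\text{where } e_j=|\hat d_j-\nu_j\gamma_j|+B|\hat\nu_j-\nu_j|.$$
The value $\hat\gamma_j$ minimizes $|\hat d_j-g\hat\nu_j|$ over $|g|\le B$. Consequently
$$|\nu_j||\hat\gamma_j-\gamma_j|\le|\hat d_j-\hat\gamma_j\hat\nu_j|+e_j\le|\hat d_j-\gamma_j\hat\nu_j|+e_j\le2e_j.$$
By (D1), $\mathrm E(\hat\gamma_j-\gamma_j)^2\le Cn^{-1}j^a(1+j^a/N)^k$. Summing over $j\le m$ and using (5),
$$\mathrm E\|\hat\gamma^{\rm CUM}-\gamma\|^2\le C\Big(\frac{m^{a+1}}n+\frac{m^{(k+1)a+1}}{nN^k}+m^{1-2b}\Big)\le CR_k(n,N).\qquad∎$$

**Proof of Theorem 3.3.** Let $m$ be as in (5); it tends to infinity with $n$, uniformly in $N$. Put $\tau=(Nm^{-a})^{1/2}$. Then
$$\tau\ge m^{-a/2},\qquad nm^{-a-2b}\min(1,\tau^{2k})\le1. \tag{8}$$
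Let $\tau_0\in(0,1)$ be a small constant, subject to the requirements below. If $\tau\ge\tau_0$, then (7) and (8) prove the theorem. Assume from now on that $\tau<\tau_0$.

*The hypotheses.* We choose a real even sequence $g$ on $\mathbb Z$ with $\|g\|_1=1$, a spacing $M$ and a cutoff $L$. We write $g_L(h)=g(h)1\{|h|\le L\}$.

In case (a), take a smooth even $\psi_0\ge0$ on $\mathbb T$, not identically zero, that vanishes near $\Sigma_k$. Fix $M$ so large that $\Psi=\sum_{v=0}^{M-1}\psi_0(\cdot+2v/M)^2$ is positive everywhere. Let $g$ be the normalized sequence of Fourier coefficients of $\psi=\psi_0/\sqrt\Psi$, and let $L=\lceil\tau^{-1/(2a)}\rceil$. The $M$ translates of $\psi^2$ add up to one. So $g*g$ vanishes on $M\mathbb Z\setminus\{0\}$, which means that the shifts of $g$ by multiples of $M$ are orthogonal. Since $g$ decays faster than any power, for each fixed $d\ge0$,
$$\sum_{|h|>L}|h|^d|g(h)|\le C\tau^k. \tag{9}$$

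In case (b), let $L=\lceil A\log(1/\tau)\rceil$ for a large constant $A$. Take $g(h)$ proportional to $(-1)^he^{-h^2/L}$, and $M=2L+1$. The left side of (9) is at most $Ce^{-L/2}$, so (9) holds if $A\ge2k$. For small $\tau_0$ we have $L\le\lceil\tau^{-1/(2a)}\rceil$.

In both cases, therefore,
$$L\le2m^{1/4},\qquad L\tau\le2\tau^{1/2}. \tag{10}$$
Let $Q=\lfloor m/M\rfloor$, $j_q=2m+qM$ and $\delta=c_0m^{-a/2-b}$, with $c_0\le1$. For $x\in\{-1,1\}^Q$, define
$$\theta^x_j=\delta\sum_{q=1}^Qx_qg_L(j-j_q),\qquad\gamma^x=\sum_jj^{a/2}\theta_j^x\phi_j.$$
The sequence $\theta^x$ is supported in $[m,4m]$, and $|\theta_j^x|\le\delta\le\tau$. So $\gamma^x\in\mathcal G$ for small $c_0$.

We have $\|\theta^x-\theta^{x'}\|_2\ge\frac12\delta\|g\|_2|x-x'|$. In case (a) this follows from orthogonality, since by Young's inequality truncation costs at most $\delta\|g-g_L\|_1|x-x'|$. In case (b) the shifted copies of $g_L$ have disjoint supports. Thus
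$$\|\gamma^x-\gamma^{x'}\|^2\ge c_0^2m^{-2b}\|g\|_2^2\;\#\{q:x_q\ne x_q'\}. \tag{11}$$

*Reduction to cumulants.* Let $\theta,\theta'$ correspond to sign vectors that differ only at $q$. They agree outside $I=\{j:|j-j_q|\le L\}$, and $\sum_j|\theta_j-\theta_j'|\le2\delta$. Condition on all the times, and consider one subject, with times $t_1,\dots,t_N$. Its rescaled data are
$$\Big(\frac Y\sigma,\frac{Z_1}{\sigma_X},\dots,\frac{Z_N}{\sigma_X}\Big)=\sum_jW_jv_j+\xi,\qquad v_j=\Big(\frac{\theta_j}\sigma,\frac{\phi_j(t_1)}{j^{a/2}\sigma_X},\dots,\frac{\phi_j(t_N)}{j^{a/2}\sigma_X}\Big),$$
with $\xi$ standard Gaussian.

The sum over $j\notin I$ is independent of the rest and has the same law under both hypotheses. Removing it can only increase the Hellinger distance. For $j\in I$ we have $|v_j|,|v_j'|\le C\tau$, so $\varrho\le C\tau^{1/2}$ by (10), and $\Delta\le C\delta$. For small $\tau_0$, Lemma 4 with $R=2k$ gives
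$$d_H\le C\sum_{r=1}^{2k-1}|\kappa_{r+1}||T_{r+1}|+C\delta\tau^k. \tag{12}$$

Consider the entries of $T_{r+1}$ with $p$ indices in the response coordinate and $s=r+1-p$ in measurement coordinates. There are at most $CN^s$ of them, and they vanish if $p=0$. Moreover,
$$\prod_{i=1}^s\phi_j(t_{l_i})=2^{-s/2}\sum_{\pm}e^{\mathrm i\pi j(\pm t_{l_1}\pm\dots\pm t_{l_s})},$$
and every signed sum lies in $sK$. Hence $|T_{r+1}|\le C\sum_{p=1}^{r+1}E_{p,r+1-p}$, where
$$E_{p,s}=N^{s/2}\sup_{y\in sK}\Big|\sum_{j\in I}(\theta_j^p-\theta_j'^p)j^{-as/2}e^{\mathrm i\pi jy}\Big|\le C\delta^p\tau^s. \tag{13}$$
We claim that
$$E_{p,s}\le C\delta\tau^k\quad\text{whenever }p\ge1,\quad p+s=r+1\le2k,\quad\kappa_{r+1}\ne0. \tag{14}$$

*The terms that are small or cancel.* If $r\ge k$, then (14) follows from (13) and $\delta\le\tau$. So let $r<k$ with $\kappa_{r+1}\ne0$, which implies $rK\subseteq\Sigma_k$.

In case (a), the condition $2b\ge(k-2)a$ and (8) give $\delta\le\tau^{k-1}$. If $p\ge2$ and $p+s\ge3$, then (13) gives $E_{p,s}\le C\delta^2\tau\le C\delta\tau^k$. For $(p,s)=(2,0)$, orthogonality and (9) give
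$$E_{2,0}\le4\delta^2\sum_{v\ne0}|(g_L*g_L)(vM)|\le4\delta^2\|g_L*g_L-g*g\|_1\le8\delta^2\|g-g_L\|_1\le C\delta\tau^k.$$

In case (b), $\theta'=-\theta$ on $I$, so $E_{p,s}=0$ for even $p$.

*The oscillating terms.* There remain $p=1$ in case (a) and odd $p$ in case (b). In both, $\theta_j^p-\theta_j'^p=\pm2\delta^pg(j-j_q)^p$ on $I$. As $N^{s/2}j_q^{-as/2}\le1$, it suffices to prove
$$\Big|\sum_{|h|\le L}g(h)^p(1+h/j_q)^{-as/2}e^{\mathrm i\pi hy}\Big|\le C\tau^k\qquad(y\in sK). \tag{15}$$

Replace $(1+h/j_q)^{-as/2}$ by its Taylor polynomial in $h/j_q$ of degree $P-1$, where $P=\lceil ka\rceil$. By (10), $|h|/j_q\le m^{-3/4}$. So the sum changes by at most $Cm^{-3P/4}\le C\tau^k$. By (9), extending the sum to all of $\mathbb Z$ costs another $C\tau^k$. What is left is a combination, with bounded coefficients, of the derivatives of order less than $P$ of
$$F(y)=\sum_{h\in\mathbb Z}g(h)^pe^{\mathrm i\pi hy}.$$

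In case (a), $s=r$ and $F$ is a multiple of $\psi$. It vanishes near $rK$, which proves (15).

In case (b), the normalizing factor of $g$ is at most one. By Poisson summation, $F$ is a constant in $(0,1]$ times
$$\sqrt{\pi L/p}\,\sum_{v\in\mathbb Z}\exp\{-\pi^2L(y+1-2v)^2/(4p)\}.$$
Here $|y|\le s\ell\le r\ell<1$, because $rK\ne\mathbb T$. So the derivatives in question are at most $Ce^{-cL}$, with $c$ depending only on $k$ and $\ell$. Taking $A\ge k/c$ proves (15). This completes the proof of (14).

*Conclusion.* By (12) and (14), each subject has $d_H^2\le C\delta^2\tau^{2k}$, whatever its times, and $C$ does not depend on $c_0$. Squared Hellinger distances are subadditive over independent subjects. After averaging over the times, (8) gives, for the whole sample,
$$d_H^2\le Cn\delta^2\tau^{2k}\le Cc_0^2\le1/4$$
if $c_0$ is small. Assouad's lemma and (11) yield
$$\mathcal R\ge c\,m^{1-2b}\,\|g\|_2^2/M.$$
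In case (a), $\|g\|_2^2/M$ is a positive constant. In case (b), it is of order $L^{-3/2}$, and $L\le C\log n$ by (5) and (8). ∎

**Proof of Corollary 3.4.** We have $r\Omega=\mathbb T$ for all large $r$. Since $W$ is sub-Gaussian, $\chi$ is analytic near zero. By Marcinkiewicz's theorem, infinitely many $\kappa_r$ are nonzero, so $k$ is finite. Condition (D1) holds with $\nu_j=\kappa_{k+1}j^{-a(k+1)/2}$, and Theorem 3.2 gives the upper bound.

If $J=[0,\ell]$, the sets $rK$ increase with $r$. If $W$ is symmetric, only odd $r$ occur in $\Sigma_k$, and $rK\subseteq(r+2)K$ because $0\in2K$. In either case $\Sigma_k$ is empty or equals the largest of the sets that form it. Hence $\Sigma_k\ne\mathbb T$, and Theorem 3.3 applies. ∎
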